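# A Short Proof That Diagonal Matrix Scaling Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a symmetric matrix $A$ scalable if $XAX$ has unit row and column sums for some positive diagonal matrix $X$. Khachiyan proved that deciding scalability is NP-hard for integer matrices whose entries are bounded in absolute value by their order. We give a short proof that needs only the entries $0$ and $\pm1$. It writes one equation for each clause of a Boolean formula and uses the equality case of the arithmetic–harmonic mean inequality. For the same class of matrices, the construction also shows that independent row and column scaling is NP-hard, and that scalability is complete for the existential theory of the reals.

## 1. INTRODUCTION

Let $e$ denote the all-ones vector, and let $x^{-1}$ denote the componentwise reciprocal of a positive vector $x$. A real symmetric matrix $A$ is *scalable* if $XAXe=e$ for some positive diagonal matrix $X=\operatorname{diag}\{x\}$, that is, if the system

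$$Ax=x^{-1},\qquad x>0 \tag{S}$$

has a solution. The solutions of (S) are the stationary points of $\frac12x^TAx-\sum_i\ln x_i$ in the positive orthant.

Scalability can be decided in polynomial time for two classical families. A nonnegative symmetric matrix is scalable exactly when it has the zero pattern of a doubly stochastic matrix [2, 8]. A positive semidefinite matrix is scalable exactly when its kernel contains no nonzero nonnegative vector [5, 7]. See [4] for a survey.

In contrast, Khachiyan [6, Theorem 1] showed that the problem is NP-hard for symmetric integer matrices of order $n$ with entries in $[-n,n]$. His proof, the only earlier one we know, first borders a matrix so as to impose strict linear inequalities on its scalings. It then finds, in radicals, all scalings of a special matrix; these correspond to roughly half the vertices of a Boolean cube. Finally, it pads the matrix to meet the bound on the entries, and transforms 3-satisfiability into a system of strict homogeneous inequalities on that part of the cube.

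This note gives a simpler proof of the following statement, which contains Khachiyan's theorem.

**THEOREM 1.** *Deciding scalability is* NP*-hard for symmetric matrices with entries in $\{-1,0,1\}$.*

We keep from [6] the plan of imposing linear constraints by bordering. Our border is different: it imposes equations, and it leaves the bordered matrix unchanged. The main saving is that no discrete family of scalings is needed. A literal and its negation receive reciprocal weights, and it is enough that they cannot both exceed $1$. Thus the special matrix, the classification of its scalings, the problem on the half cube, and the padding all disappear. The only external result used for Theorem 1 is the NP-hardness of 3-satisfiability [3]. Systems built from sums and reciprocals were used earlier as a source of hardness by Abrahamsen, Adamaszek, and Miltzow [1].

After proving Theorem 1 in Section 2, we give two extensions. Theorem 2 treats independent row and column scaling, and Theorem 3 determines the exact complexity of (S).

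## 2. PROOFS

*Proof of Theorem 1.* Given real $m\times n$ matrices $E$ and $F$, consider the system

$$Ex+Fx^{-1}=0,\qquad x>0. \tag{R}$$

By listing every equation twice, once with each sign, we may assume that

$$e^TE=e^TF=0. \tag{2.1}$$

We first express (R) as a scaling problem, and then express satisfiability in the form (R).

**PROPOSITION 1.** *Assume* (2.1), *and let $J$ be the $m\times m$ all-ones matrix and $I$ the $n\times n$ identity matrix. The symmetric matrix*

$$C=\begin{pmatrix}0&J&0&0\\ J&0&E&F\\ 0&E^T&0&I\\ 0&F^T&I&0\end{pmatrix}$$

*is scalable if and only if* (R) *has a solution.*

*Proof.* For a positive vector $z=(u,v,x,y)$, the system $Cz=z^{-1}$ reads

$$Jv=u^{-1},\qquad Ju+Ex+Fy=v^{-1}, \tag{2.2}$$

$$E^Tv+y=x^{-1},\qquad F^Tv+x=y^{-1}. \tag{2.3}$$

If $x$ solves (R), then $z=(e/m,\,e,\,x,\,x^{-1})$ satisfies these equations.

Conversely, let $z$ be a positive solution. The first equation of (2.2) gives $Ju=(m/\sum_jv_j)\,e$. Adding the $m$ components of the second equation and using (2.1), we obtain $m^2/\sum_jv_j=\sum_jv_j^{-1}$. Hence

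$$0=\Big(\sum_jv_j\Big)\Big(\sum_jv_j^{-1}\Big)-m^2=\sum_{i<j}\frac{(v_i-v_j)^2}{v_iv_j},$$

so $v$ is a multiple of $e$. It follows that $Ju=v^{-1}$ and $E^Tv=0$. Now (2.2) gives $Ex+Fy=0$, and (2.3) gives $y=x^{-1}$. ∎

Let $\Phi$ be a conjunction of clauses $c_1,\ldots,c_r$ in Boolean variables $\xi_1,\ldots,\xi_k$, each clause having one, two, or three distinct literals. Take the vector of positive unknowns

$$x=(x_1,\ldots,x_k,\ w_1,\ldots,w_r,\ p,\ q).$$

Give the literal $\xi_i$ the weight $x_i$, and its negation $\bar\xi_i$ the weight $x_i^{-1}$. For each clause write one equation:

$$\sum_{\ell\in c_j}\operatorname{weight}(\ell)=w_j+p+p^{-1}+q+q^{-1},\qquad j=1,\ldots,r. \tag{2.4}$$

For instance, the left side for $\xi_1\vee\bar\xi_2\vee\bar\xi_3$ is $x_1+x_2^{-1}+x_3^{-1}$.

**PROPOSITION 2.** *The formula $\Phi$ is satisfiable if and only if* (2.4) *has a positive solution.*

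*Proof.* Given a satisfying assignment, give true literals weight $5$ and false literals weight $1/5$, and put $p=q=1$. Every left side is at least $5$, so (2.4) determines a positive $w_j$.

Conversely, in a positive solution every right side exceeds $4$, so every clause contains a literal of weight greater than $1$. A literal and its negation cannot both have such a weight. We can therefore make all literals of weight greater than $1$ true, and this satisfies $\Phi$. ∎

The equations (2.4), each listed with both signs, form a system (R) that satisfies (2.1) and has coefficients in $\{-1,0,1\}$. Its matrix $C$ has order $6r+2k+4$, has entries in $\{-1,0,1\}$, and can be written down in polynomial time. By the two propositions, $C$ is scalable exactly when $\Phi$ is satisfiable. This proves Theorem 1. ∎

The same matrices serve when rows and columns are scaled independently. Here one asks for positive diagonal matrices $X_1,X_2$ such that

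$$X_1AX_2e=e,\qquad e^TX_1AX_2=e^T. \tag{2.5}$$

The next result contains [6, Theorem 2].

**THEOREM 2.** *Deciding whether* (2.5) *has a solution is* NP*-hard, even for symmetric matrices with entries in $\{-1,0,1\}$.*

*Proof.* Add to $\Phi$ the clauses $\xi_i\vee\bar\xi_i$, $i=1,\ldots,k$, which do not affect satisfiability, and construct $C$ as above. If $\Phi$ is satisfiable, then (2.5) has a solution for $A=C$, with $X_1=X_2$.

Conversely, suppose that (2.5) holds for $A=C$. Let $z'=(u',v',x',y')$ and $z=(u,v,x,y)$ be the diagonals of $X_1$ and $X_2$, so that $Cz=(z')^{-1}$ and $Cz'=z^{-1}$. These equations include

$$Jv'=u^{-1},\qquad Ju+Ex+Fy=(v')^{-1},$$

which is (2.2) with $v'$ in place of $v$. As in Proposition 1, $v'$ is a multiple of $e$ and $Ex+Fy=0$. Symmetrically, $v$ is a multiple of $e$ and $Ex'+Fy'=0$. The last two block rows of $Cz=(z')^{-1}$ now give $x'=y^{-1}$ and $y'=x^{-1}$. Thus

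$$Ex+Fy=0,\qquad Ey^{-1}+Fx^{-1}=0. \tag{2.6}$$

Let $K$ be the sum of the four components of $x$ and $y$ in the positions of $p$ and $q$. By the arithmetic–harmonic mean inequality, their reciprocals sum to at least $16/K$. Give $\xi_i$ the weight $x_i$ and $\bar\xi_i$ the weight $y_i$.

By the first system in (2.6), the weights in each clause sum to more than $K$, so each clause contains a literal of weight greater than $K/3$. The equation for $\xi_i\vee\bar\xi_i$ in the second system gives $y_i^{-1}+x_i^{-1}>16/K$, so $x_i$ and $y_i$ cannot both exceed $K/3$. Making all literals of weight greater than $K/3$ true therefore satisfies $\Phi$. ∎

We close with a consequence of the fact that Proposition 1 imposes equations. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the real numbers. It contains NP. By [1, Definition 5 and Theorem 7], the following problem is $\exists\mathbb R$-complete: *given equations of the forms $x_i=1$, $x_i+x_j=x_h$, and $x_ix_j=1$, decide whether they have a common solution with every unknown in $[1/2,2]$.*

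**THEOREM 3.** *Deciding scalability is $\exists\mathbb R$-complete for symmetric matrices with entries in $\{-1,0,1\}$.*

*Proof.* The problem is in $\exists\mathbb R$, since (S) is the polynomial system $x_i(Ax)_i=1$, $x_i>0$.

For hardness, take an instance of the problem just stated. Introduce positive unknowns $t,a$, and $s_i,\tilde x_i$ for each $i$, subject to

$$t=t^{-1},\qquad a=t+t^{-1},\qquad \tilde x_i=x_i,$$

$$x_i+x_i^{-1}+s_i+s_i^{-1}=a+a^{-1}+t+t^{-1}.$$

The first two equations force $t=1$ and $a=2$. Since $s_i+s_i^{-1}$ ranges over $[2,\infty)$, the last equation can be solved for $s_i$ exactly when $x_i+x_i^{-1}\le5/2$. For positive $x_i$ this means $x_i\in[1/2,2]$.

Write the three kinds of given equations as $x_i=t$, $x_i+\tilde x_j=x_h$, and $x_i=x_j^{-1}$. The copy $\tilde x_j$ avoids a coefficient $2$ when $i=j$. We obtain a system (R) with coefficients in $\{-1,0,1\}$ that is solvable exactly when the given instance is. Listing each equation with both signs and applying Proposition 1 completes the reduction. ∎
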